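# Linear Programs of Logarithmic Size for Analytic Convex Functions and for Portfolios whose Returns are a Mixture of Normals

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how many linear inequalities are needed to describe an analytic convex objective up to an error $\varepsilon$ when auxiliary variables are allowed. Ben-Tal and Nemirovski used the symmetries of the disc to approximate it with $O(\log(1/\varepsilon))$ inequalities. We prove that no symmetry is needed: the answer is $\Theta(\log(1/\varepsilon))$ for every non-affine analytic convex function on a compact interval. We then obtain the same order, in any fixed dimension, for every strongly convex function built from arithmetic operations and univariate analytic functions. Finally, we show that the Conditional Value-at-Risk (CVaR) of a portfolio of $n$ assets under a mixture of $m$ normals has an $\varepsilon$-accurate linear formulation with $O(mn\log(1/(\alpha\varepsilon)))$ inequalities, where $\alpha$ is the risk level. This bound is uniform in the data, and its dependence on $\varepsilon$ is optimal.

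## 1 Introduction

A basic task in financial engineering is to select a portfolio with a small downside risk. Suppose that the return vector $r$ of $n$ assets has distribution $\mathrm N(\mu^i,\Sigma^i)$ with probability $\rho_i>0$, $i=1,\dots,m$. By the formula of Rockafellar and Uryasev (2002), the risk of a portfolio $x$ is

$$
\mathrm{CVaR}_\alpha(r^Tx)=\Psi(\nu,\sigma):=\min_{c\in\mathbb R}\Big\{c+\frac1\alpha\sum_{i=1}^m\rho_i\,G(-c-\nu_i,\sigma_i)\Big\}. \tag{1}
$$

Here, $\nu_i={\mu^i}^Tx$, $\sigma_i=\sqrt{x^T\Sigma^ix}$, and $G(s,\sigma)=\mathrm E\max\{s+\sigma Z,0\}$ for a standard normal $Z$. When $m=1$, minimizing (1) over a polyhedron is a second-order cone program. When $m\ge2$, the normal distribution function enters the objective.

There are two ways to proceed. The first is to give (1) to a nonlinear solver, as in Kocuk and Cornuéjols (2017) and Hu, Li, Zhu and Zhang (2026). This keeps the objective exact but gives up linear and conic formulations. The second is to change the objective. Kocuk and Cornuéjols propose a second-order cone representable surrogate with approximation factor $m$, and Luxenberg and Boyd (2022) use the entropic value-at-risk. These surrogates are tractable, but their error cannot be driven to zero.

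For a single normal, one can have both a linear formulation and high accuracy. Ben-Tal and Nemirovski (2001) approximate the disc within $\varepsilon$ by the projection of a polyhedron with $O(\log(1/\varepsilon))$ facets, which is optimal. Their construction repeatedly folds the disc onto itself. Kaibel and Pashkovich (2013) generalize this use of reflections, and Bogomolov, Fiorini, Maksimenko and Pashkovich (2015) apply it to the parabola. Some structure is necessary, since a generic $N$-gon needs $\Omega(\sqrt N)$ inequalities (Fiorini, Rothvoß and Tiwary, 2012).

Other functions have been treated by reduction to the second-order cone. Scheiderer (2021) gives an exact reduction for closed convex semialgebraic sets in the plane. For the logarithm on a fixed interval, Fawzi, Saunderson and Parrilo (2019) and Ye and Xie (2021) use $O(\sqrt{\log(1/\varepsilon)})$ cones, which leads to $O(\log^{3/2}(1/\varepsilon))$ linear inequalities. For chance constraints under normal mixtures, Dey and Mehrotra (2026) approximate the normal distribution function directly, with $O(\sqrt{\log(1/\varepsilon)/\varepsilon})$ breakpoints.

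In this paper, we show that analyticity alone gives the rate of Ben-Tal and Nemirovski. We make three contributions:

1. Every non-affine analytic convex function on a compact interval needs $\Theta(\log(1/\varepsilon))$ inequalities (Theorems 1 and 2).
2. The same holds for every strongly convex factorable function of any fixed number of variables (Theorem 3). The formula defining the function need not obey any convex composition rule.
3. For fixed $\alpha$ and $m\ge 2$, the function $\Psi$ needs $\Theta(m\log(1/\varepsilon))$ inequalities as $\varepsilon\to0$ (Theorem 4). Consequently, CVaR minimization has a linear formulation of size $O(mn\log(1/(\alpha\varepsilon)))$ (Proposition 6).

As is customary for extended formulations, we count inequalities and allow real coefficients. Our constants are large, and we make no claim about computational performance.

We proceed as follows. In Section 2, we build two small linear systems that apply a map selected by an integer. In Section 3, we use them to approximate analytic convex functions. In Section 4, we return to CVaR minimization. Section 5 contains closing remarks.

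## 2 Linear Systems Controlled by an Integer

Our construction will zoom in on the point where a tangent touches the graph, re-expanding a Taylor polynomial at each step. Let $L=\log_2(1/\varepsilon)$. After $K$ binary digits of the point are known, about $L/K$ coefficients still matter. Updating each of them at each digit would cost $\sum_K L/K\approx L\log L$ inequalities. In this section, we develop the two tools that remove the factor $\log L$.

### 2.1 Size of a Formulation

**Definition 1.** A polyhedron has *size* at most $s$ if it is an affine image of the solution set of finitely many linear equations and at most $s$ linear inequalities. The size of a polyhedral convex function is the size of its epigraph.

We use the following known facts.

- **(F1)** For $N\ge3$, the polygon $\mathrm{conv}\{(i,i^2):i=1,\dots,N\}$ has size at most $2\lfloor\log_2(N-1)\rfloor+2$ (Bogomolov et al., 2015, Lemma 1).
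- **(F2)** The convex hull of polytopes of sizes $s_1,\dots,s_k$ has size at most $\sum_j(s_j+1)$ (Balas, 1998).
- **(F3)** The support function of a nonempty polytope of size $s$ has size at most $s+1$, by linear programming duality.
- **(F4)** For $0<\varepsilon\le1/2$, some polyhedral function on $\mathbb R^n$ of size $O(n\log(1/\varepsilon))$ lies between $\|x\|_2$ and $(1+\varepsilon)\|x\|_2$ (Ben-Tal and Nemirovski, 2001).

Our lower bounds come from the face-counting argument of the last paper.

**Proposition 1.** *Let $f$ be $C^2$ with positive definite Hessian on a closed ball in $\mathbb R^d$. If a polyhedral convex function $\hat f$ satisfies $|\hat f-f|\le\varepsilon$ on the ball, then its size is at least $\frac d2\log_2(1/\varepsilon)-O_f(1)$.*

*Proof.* A polyhedron of size $s$ has at most $2^s$ nonempty faces. Hence the ball is covered by at most $2^s$ convex sets on which $\hat f$ is affine. If $x,x'$ lie in one of them, then $f(x)+f(x')-2f(\frac{x+x'}2)\le4\varepsilon$, so $\|x-x'\|_2=O_f(\sqrt\varepsilon)$. Comparing volumes gives the result. ∎

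For a finite arithmetic progression $S$ of integers, let

$$
\mathcal C(S)=\mathrm{cone}\{(1,d,d^2):d\in S\},\qquad
\Pi(S)=\mathrm{cone}\{(1,d,d^2,\theta,\theta d):d\in S,\ |\theta|\le1\}.
$$

Both cones are $\{0\}$ if $S$ is empty. Since the values $\theta=\pm1$ suffice, $\Pi(S)$ is the sum of two linear images of $\mathcal C(S)$. By (F1), both cones have size $O(\log(2+|S|))$.

When a point of $\Pi(S)$ is written as a conic combination, we call the pairs $(d,\theta)$ *atoms* and their coefficients *masses*. Since $|d-i|\le(d-i)^2$ for integers,

$$
|v'-iv|\le z-2iy+i^2\lambda\qquad\text{for all }(\lambda,y,z,v,v')\in\Pi(S),\ i\in\mathbb Z. \tag{2}
$$

Fix integers $Q\ge4$ and $t\ge1$, and let $B=Q^t$. For an integer $0\le i<B$, we write $i=\sum_{j<t}w_jQ^j$ in base $Q$.

**Definition 2.** A *control* is a vector $(\lambda,y,z)\in\mathbb R\times\mathbb R^t\times\mathbb R^t$ with $(\lambda,y_j,z_j)\in\mathcal C(\{0,\dots,Q-1\})$ for all $j$. It is *pure* for $i$ if $y_j=\lambda w_j$ and $z_j=\lambda w_j^2$ for all $j$. Its *defect* with respect to $i$ is

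$$D_i=\sum_j(z_j-2w_jy_j+w_j^2\lambda).$$

A *device* with *sensitivity* $\Lambda$ for linear maps $(A_i)_{0\le i<B}$ on a polytope $\mathcal V$ is a homogeneous linear system in a control, an input $v$, an output $v'$ and auxiliary variables, such that:

- (a) if the control is pure for $i$ and $v\in\lambda\mathcal V$, then $v'=A_iv$ is feasible;
- (b) every feasible solution satisfies $\|v'-A_iv\|\le\Lambda D_i$ for every $i$.

In the rest of this section, $\mathcal V$ is a cube $[-1,1]^N$ and the norm is the maximum norm. All implied constants are absolute, except in Proposition 1 and Theorems 2 and 3, or where stated.

### 2.2 Rotating Lists

Rotating a list of length $q-1$ one binary digit at a time costs about $\log q$ inequalities per entry. We now show that a constant number per entry suffices when there are enough lists.

**Proposition 2.** *Let $t=1$, and let $q>B$ be a power of two. Let $A_i$ rotate each of $k$ lists of length $q-1$ cyclically by $i$ positions to the left. Then, there is a device of size $O(kq+q^2)$ and sensitivity $8q^2$.*

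*Proof.* Introduce variables $\lambda_d\ge0$ with $\sum_{d<B}\lambda_d(1,d,d^2)=(\lambda,y,z)$. Then $\sum_{d\ne i}\lambda_d\le D_i$.

Given any function $s:\{0,\dots,B-1\}\to\{\pm1\}$, we define a *switch* with scalar input $a$ and output $a'$ by

$$a=a_++a_-,\qquad a'=a_+-a_-,\qquad |a_\pm|\le q\sum_{d:\,s(d)=\pm1}\lambda_d.$$

Every solution satisfies $|a'-s(i)a|\le2qD_i$. If the control is pure for $i$ and $|a|\le q\lambda$, then $a'=s(i)a$ is feasible.

By grouping the lists and padding with zeros, it suffices to treat $q+1$ lists with $O(q^2)$ inequalities. Let $\gamma$ generate the multiplicative group of the field $\mathbb F_q$. The matrix $\mathrm{diag}(\gamma,\gamma^{-1})$ has $q+1$ orbits of length $q-1$ on $\mathbb F_q^2\setminus\{0\}$. Place one list along each orbit, and place $0$ at the origin. The input is now a real function on $\mathbb F_q^2$, and $A_i$ is composition with $\mathrm{diag}(\beta,\beta^{-1})$, where $\beta=\gamma^i$. We have

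$$
\begin{pmatrix}\beta&0\\0&\beta^{-1}\end{pmatrix}=
\begin{pmatrix}1&\beta-\beta^2\\0&1\end{pmatrix}
\begin{pmatrix}1&0\\-\beta^{-1}&1\end{pmatrix}
\begin{pmatrix}1&\beta-1\\0&1\end{pmatrix}
\begin{pmatrix}1&0\\1&1\end{pmatrix}.
$$

Consider composition with a shear $(a,b)\mapsto(a+cb,b)$. Apply the real orthogonal transform with kernel $q^{-1/2}(-1)^{\mathrm{Tr}(a\xi)}$ in the first coordinate, where $\mathrm{Tr}$ is the trace to $\mathbb F_2$. The shear becomes multiplication by the signs $(-1)^{\mathrm{Tr}(cb\xi)}$. Shears of the other type are treated in the second coordinate.

Thus $A_i$ is a product of orthogonal matrices independent of $i$ and four diagonal sign matrices depending on $i$. We implement the former by equations and each of the latter by $q^2$ switches. In case (a), all intermediate vectors have Euclidean norm at most $q\lambda$, so the switches are feasible. In general, each layer of switches adds a Euclidean error of at most $2q^2D_i$, which gives (b). ∎

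We note that the use of shears is borrowed from image rotation (Paeth, 1986). Characteristic two is what turns their Fourier multipliers into signs.

### 2.3 Multiplying Many Numbers by the Same Integer

By (2), multiplying one number by $i$ costs $O(\log B)$ inequalities. If $i$ is long enough, many numbers can be multiplied by it at the same total cost.

**Proposition 3.** *Let $p\ge2$, $t=p^2$ and $Q\ge2^{p^4}$. Then, the maps $A_iv=iv$ on $\mathbb R^p$ have a device of size $O(\log B)$ and sensitivity $B^{O(1)}$.*

*Proof.* We use evaluation and interpolation, as in Toom (1963), but in two variables. Let

$$
W(X,Y)=\sum_{0\le a,b<p}w_{a+pb}X^aY^b,\qquad V(X,Y)=\sum_{l=0}^{p-1}v_l(X-Q)^l(Y-Q^p)^{p-1-l}.
$$

Since $W(Q,Q^p)=i$, the homogeneous part of degree $p-1$ in the Taylor expansion of $WV$ at $(Q,Q^p)$ is $iV$. Moreover, $WV$ is determined by its values on the grid $E=\{0,\dots,2p-2\}^2$. Hence

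$$
iv=M\,\big(W(e)V(e)\big)_{e\in E} \tag{3}
$$

for a fixed matrix $M$. Its entries are Taylor coefficients of Lagrange polynomials, and are at most $(1+Q)^{2p}(1+Q^p)^{2p}=B^{O(1)}$ in absolute value. Also, $|V(e)|\le pQ^{p(p-1)}\|v\|\le B\|v\|$.

We next transfer the defect from the digits $w$ to the integers $W(e)$. Each $f_e(w):=W(e)$ is a linear form with integer coefficients in $[0,(2p)^{2p}]$. Let $\gamma=2^{O(p^2)}$ be one plus the sum of the squares of all these coefficients. Then $\gamma\|w\|_2^2-\sum_ef_e(w)^2$ is a positive definite form whose matrix has integer entries bounded by $\gamma$.

Completing squares (Jacobi's formula) writes this form as a positive combination of the squares of $t$ linear forms whose coefficients are minors of its matrix. These minors are integers bounded by $t!\gamma^t=2^{O(p^4)}$. Altogether,

$$
\sum_\nu c_\nu f_\nu(w)^2=\gamma\|w\|_2^2,\qquad c_\nu>0, \tag{4}
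$$

where the $O(p^2)$ integer forms $f_\nu$ include the forms $f_e$, with $c_e=1$. Their values on digit vectors lie in an interval $S$ of $Q^{O(1)}$ integers.

The device consists of the constraints

$$
(\lambda,f_\nu(y),\zeta_\nu)\in\mathcal C(S)\ \ \text{for all }\nu,\qquad \sum_\nu c_\nu\zeta_\nu=\gamma\sum_jz_j,
$$

$$
(\lambda,f_e(y),\zeta_e,V(e)/B,\pi_e)\in\Pi(S)\ \ \text{for all }e\in E,\qquad v'=BM\pi.
$$

Its size is $O(p^2\log Q)=O(\log B)$. Property (a) follows from (3) and (4).

For (b), the numbers $\Delta_\nu=\zeta_\nu-2f_\nu(w)f_\nu(y)+f_\nu(w)^2\lambda$ are nonnegative. Polarizing (4) gives $\sum_\nu c_\nu\Delta_\nu=\gamma D_i$. By (2), we get $|\pi_e-W(e)V(e)/B|\le\Delta_e\le\gamma D_i$, and (3) completes the proof. ∎

## 3 Approximating Analytic Convex Functions

In this section, we first use the two devices to re-expand a Taylor polynomial. We then construct a small cone that certifies the approximate nonnegativity of a function minus its tangent, and derive our approximation theorems from it.

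For a power series $P=\sum_lP_lu^l$, we let $\|P\|=\sum_l5^l|P_l|$ and denote its truncation to degree $R$ by $[P]_R$. This norm is submultiplicative. On polynomials of degree $R$, it has size $O(R)$.

### 3.1 Re-expanding a Taylor Remainder

For $0\le i<B$, $0<\delta\le1/10$ and $R\ge3$, let

$$
T_iP(u)=P\Big(\frac{i+u}B\Big),\qquad \mathcal R(\delta,R)=\Big\{\sum_{l=3}^Rr_lu^l:\ |r_l|\le\delta^{l-2}\Big\}.
$$

Since $\|(i+u)/B\|\le2$, we have $\|T_iP\|\le\|P\|$. Every $r\in\mathcal R(\delta,R)$ satisfies $\|r\|\le250\delta$.

**Proposition 4.** *There is an integer $C_0\ge10$ such that, whenever $\delta\le B^{-C_0}$, the maps $T_i$ on $\mathcal R(\delta,R)$ have a device with sensitivity $B^{-4}$ in the above norm and with size*

1. *$O(R+B^2\log R)$, if $t=1$;*
2. *$O(\log B)$, if $t=R^4$ and $Q\ge2^{R^8}$.*

*Proof.* For the first case, let $J$ run through $4,8,16,\dots$, up to the first value that is at least $R$. Let $r^J$ be the part of $r$ with degrees in $(J/2,J]$. Put $k=\lceil J/B\rceil$, and take a power of two $q\in(2B,4B]$.

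Consider the samples $r^J(j/(kB))$, $0\le j<k(q-1)$. The sample points lie in $[0,4]$. If $r\in\lambda\mathcal R(\delta,R)$, the samples are therefore bounded by $5^J\delta^{J/4}\lambda$. Arrange them in $k$ lists according to $j\bmod k$, and apply Proposition 2 with input and output scaled by $5^J\delta^{J/4}$.

Since $ki+J<k(q-1)$, an exact rotation puts the value $T_ir^J(j/k)$ in position $j$, for $j=0,\dots,J$. We let the output be the polynomial that interpolates these $J+1$ positions at the nodes $j/k\in[0,B]$. As $k\le J$, the norms of the Lagrange polynomials sum to at most

$$\sum_{j=0}^J\frac{(k(B+5))^J}{j!\,(J-j)!}\le(6(B+5))^J.$$

Adding the outputs over $J$ gives a device of size $\sum_JO(J+B^2)=O(R+B^2\log R)$. Its sensitivity is at most $8q^2\sum_J(30(B+5)\delta^{1/4})^J$, which is at most $B^{-4}$ if $C_0$ is large.

For the second case, Horner's rule gives $T_ir=H^0$, where

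$$H^R=r_R,\qquad H^k=r_k+(uH^{k+1}+iH^{k+1})/B\quad(0\le k<R).$$

The polynomials $H^1,\dots,H^R$ have at most $p=R^2$ coefficients in total. If $r\in\lambda\mathcal R(\delta,R)$, these are bounded by $250\delta\lambda$. We make them variables and feed them all to one device from Proposition 3, scaled by $250\delta$. We then impose the recurrence with the outputs in place of the products $iH^{k+1}$.

Each output has error at most $\delta B^{O(1)}D_i$. Passing to the norm $\|\cdot\|$ costs a factor of at most $5^R$, and each step of the recurrence at most doubles the previous error. The sensitivity is thus at most $10^R\delta B^{O(1)}$. Since $10^R\le B$, this is at most $B^{-4}$ if $C_0$ is large. ∎

From now on, we fix $C_0$ and put $\delta_0=4^{-C_0}<10^{-6}$.

### 3.2 A Small Cone of Almost Nonnegative Polynomials

**Definition 3.** Let $0<\delta\le\delta_0$. An analytic function $g$ on $[0,1]$ is *$\delta$-admissible* if $g(u^*)=g'(u^*)=0$ for some $u^*\in[0,1]$, and

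$$g''(u)>0,\qquad |g^{(l)}(u)|/l!\le\delta^{l-2}g''(u)/2\qquad(u\in[0,1],\ l\ge3).$$

We identify $g$ with its Taylor series at $0$. With $\lambda=g_2$, summing this series gives

$$
\max_{[0,1]}g''/2\le2\lambda,\qquad 0\le g_0\le2\lambda,\qquad |g_1+2\lambda u^*|\le4\delta\lambda, \tag{5}
$$

$$
\|g-[g]_R\|\le250\,\delta\,(5\delta)^{R-2}\lambda\qquad(R\ge2). \tag{6}
$$

In particular, $\|g\|\le40\lambda$.

**Proposition 5.** *Let $L$ be a sufficiently large integer, $\tau=2^{-L}$ and $R_0=\lceil5L/(2C_0)\rceil$. Then, there is a polyhedral cone $\mathcal K$ of size $O(L)$, consisting of polynomials of degree at most $R_0$, such that:*

- *(a) $[g]_{R_0}\in\mathcal K$ for every $\delta_0$-admissible $g$;*
- *(b) $P(\xi)\ge-2\tau P_2$ for every $P\in\mathcal K$ and $\xi\in[-5,5]$.*

*Proof.* **Step 1: The stages.** Stage $k$ has a depth $K_k$, a scale $\delta_k=2^{-K_k}$ and a degree $R_k=\lceil5L/K_k\rceil$. We start with $K_0=2C_0$ and stop as soon as $K_k\ge L$. At a stage with parameters $K<L$, $\delta$ and $R$, we choose

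$$
\begin{aligned}
&t=1,&&\log_2Q=\lfloor\min\{K/C_0,\ (\log_2L)/40\}\rfloor&&\text{if }K<L^{15/16},\\
&t=R^4,&&\log_2Q=\lfloor K/(C_0t)\rfloor&&\text{otherwise}.
\end{aligned}
$$

The next depth is $K+\log_2B$, where $B=Q^t$.

In both cases $Q\ge4$ and $\delta\le B^{-C_0}$, so $500\delta B^2\le1$. In the second case $R\le6L^{1/16}$, so $\log_2Q\ge R^8$ for large $L$. Hence Proposition 4 applies at every stage. Since $K_k\le1.1L$ and $5\delta_k\le\delta_k^{1/2}$, we also have

$$(5\delta_k)^{R_k-2}\le\tau. \tag{7}$$

**Step 2: The system.** We call the residues modulo $16$ *colors*. Stage $k$ has a polynomial $P^{k,c}$ of degree at most $R_k$ for each color $c$. We require $P^{0,0}=P$, $P^{0,c}=0$ for $c\ne0$, and $\sum_cP_2^{k,c}\le2P_2$ for all $k$. At the last stage, we require $\|P^{k,c}\|\le40P^{k,c}_2$.

Stages $k$ and $k+1$ are joined by one *block* for each pair of colors $(c,c')$. The polynomial $P^{k,c}$ is the sum of the inputs of the blocks $(c,\cdot)$. The polynomial $P^{k+1,c'}$ is the sum of the outputs of the blocks $(\cdot,c')$. Write the input of a block as $q+r$, where $q$ is its part of degree at most two, and put $\lambda=q_2$.

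The quadratic $q$ passes through a network with layers $0,\dots,t$. The first layer has the single node $c$, the last has the single node $c'$, and the others have one node per color. Any two nodes $e,e'$ in consecutive layers are joined by an arc. This arc has a free variable $a$ and a point of $\Pi(S)$, where

$$S=\{d\in\{0,\dots,Q-1\}:\ Qe+d\equiv e'\pmod{16}\}.$$

Let $\psi_\theta(s)=s^2-4\theta s$, and let $\lambda_{d,\theta}$ be the masses of the atoms of this point. The arc *consumes* and *produces*, respectively, the quadratics

$$
Q^{-2}\Big(a+\sum\lambda_{d,\theta}\,\psi_\theta(Qu-d)\Big)\qquad\text{and}\qquad a+\sum\lambda_{d,\theta}\,\psi_\theta(u). \tag{8}
$$

Expanding $\psi_\theta$ shows that both are linear in $a$ and the five coordinates of the point. The arcs leaving the first layer consume $q$ in total. At each inner node, total production equals total consumption. Let $\bar q$ be the total production at the last node.

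Comparing coefficients of $u^2$, we see that the masses form a flow of value $\lambda$. Sum the first three coordinates of the points over the arcs between each pair of consecutive layers. These sums form a control, with the most significant digit first. With this control, we apply the device of Proposition 4 to $r$ and call its output $\tilde r$. The output $\bar P$ of the block has degree at most $R_{k+1}$, and we require

$$
r\in\lambda\mathcal R(\delta,R),\qquad\|\tilde r\|\le250\delta\lambda,\qquad\|\bar P-\bar q-B^2\tilde r\|\le\tau\lambda. \tag{9}
$$

Let $\mathcal K$ be the set of all $P$ for which this homogeneous system is feasible.

**Step 3: The size.** A stage costs $O(\log B+R)$ inequalities, plus $256$ devices. The terms $\log B$ sum to $O(L)$. This covers all stages with $K\ge L^{15/16}$, where $R\le\log_2B$ and the devices have size $O(\log B)$.

If $K<L^{15/16}$, then $B^2\le L^{1/20}$ and $R\ge L^{1/16}$, so the stage costs $O(R)=O(L/K)$. As long as $K/C_0\le(\log_2L)/40$, the depths grow geometrically, and these costs sum to $O(L)$. Afterwards, the depths increase by $h=\lfloor(\log_2L)/40\rfloor$ per stage, and the costs sum to $O(\sum_{j\le L}L/(jh))=O(L)$.

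**Step 4: Proof of (a).** The *resolution* of a layer is the product of the bases $Q$ of all the steps between layers that precede it. Stage $k$ has resolution $N_k=\delta_0/\delta_k$. Choose nested intervals $[I/N,(I+1)/N]\subseteq[0,1]$ containing $u^*$, one for each resolution $N$, with $I$ an integer. We use only the colors $I\bmod16$ and the corresponding digits, and set all other variables to zero.

At stage $k$, the function $g^k(u)=N_k^2\,g((I+u)/N_k)$ is $\delta_k$-admissible. We assign $[g^k]_{R_k}$ to the active color. By (5) and (6), the constraints on the stages hold.

In the active block, the minimizer of $q$ is within $2\delta$ of the zero of $g^k$, by (5). Each digit $d$ replaces $q(u)$ by $Q^2q((d+u)/Q)$. After any number of digits, the minimizer is within $2\delta B\le1$ of $[0,1]$. Each of these quadratics therefore has the form $a+\lambda\psi_\theta$ with $|\theta|\le1$, as (8) requires.

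The control is pure for an integer $i$ such that $g^{k+1}=B^2T_ig^k$. We have $\bar q=B^2T_iq$, and we take $\tilde r=T_ir$. The first two constraints in (9) hold. The third holds because (5)–(7) give

$$\big\|[g^{k+1}]_{R_{k+1}}-B^2T_i[g^k]_{R_k}\big\|\le500(\delta/B)\tau\lambda+250\delta B^2\tau\lambda\le\tau\lambda.$$

**Step 5: Proof of (b).** Fix $\xi$, a feasible solution, and a decomposition into atoms on every arc. At resolution $N$, call a color $e$ *near* if some integer $I\equiv e\pmod{16}$ satisfies $|N\xi-I|\le5$, and *far* otherwise. This integer is unique, and we put $u_e=N\xi-I$. Define the linear functional

$$
\mathrm{val}_e(F)=\begin{cases}F(u_e)&\text{if $e$ is near},\\ F_0+4F_2&\text{if $e$ is far}.\end{cases}
$$

It satisfies $|\mathrm{val}_e(F)|\le\|F\|$ and $\mathrm{val}_e(1)=1$.

Call an atom $(d,\theta)$ on the arc $(e,e')$ *aligned* if both colors are near and $Qu_e-d=u_{e'}$. Consider the difference

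$$\mathrm{val}_e\big(\psi_\theta(Qu-d)\big)-\mathrm{val}_{e'}(\psi_\theta).$$

It is zero for an aligned atom, and we claim that it is at least $1$ for any other atom. The second term equals $4$ if $e'$ is far, and is at most $45$ if $e'$ is near. There are three cases.

- If $e$ is far, the first term is $\psi_\theta(-d)+4Q^2\ge60$.
- If $e$ is near and $e'$ is far, then $|Qu_e-d|>5$, because $QI+d\equiv e'$. The first term is at least $5$.
- If both are near, then $Qu_e-d-u_{e'}$ is a nonzero multiple of $16$. Hence $|Qu_e-d|\ge11$, and the first term is at least $77$.

Let $\eta$ be the total mass of unaligned atoms in a block $(c,c')$. Multiply the differences on the arcs entering layer $j$ by their masses and by $Q^{2(t-j)}\ge1$, and add them. By (8), the sum telescopes to

$$B^2\,\mathrm{val}_c(q)-\mathrm{val}_{c'}(\bar q)\ge\eta. \tag{10}$$

We now show that this surplus pays for the error of the device:

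$$B^2\,|\mathrm{val}_c(r)-\mathrm{val}_{c'}(\tilde r)|\le\eta. \tag{11}$$

View the atoms as parallel arcs, and decompose the flow into paths. The paths that contain an unaligned atom have total mass at most $\eta$. If all paths are of this kind, then $\lambda\le\eta$, and (11) follows from (9) and $500\delta B^2\le1$.

Otherwise, $c$ and $c'$ are near. Every fully aligned path carries the digits of the same integer $i=Bu_c-u_{c'}$, and contributes nothing to $D_i$. Hence $D_i\le tQ^2\eta\le B^2\eta$. Since $r(u_c)=T_ir(u_{c'})$, the left side of (11) is at most $B^2\|T_ir-\tilde r\|\le B^{-2}D_i\le\eta$.

Combining (9)–(11) gives $B^2\mathrm{val}_c(q+r)\ge\mathrm{val}_{c'}(\bar P)-\tau\lambda$. Put $V_k=N_k^{-2}\sum_c\mathrm{val}_c(P^{k,c})$. Summing over the blocks, we obtain

$$V_k\ge V_{k+1}-2\tau P_2/N_{k+1}^2.$$

We have $V_0=P(\xi)$ and $N_k\ge4^k$. At the last stage $N_k\ge\delta_02^L$, so $V_k\ge-80P_2/N_k^2\ge-\tau P_2$ for large $L$. Adding these inequalities proves (b). ∎

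We note that $\mathcal K$ does not depend on the function to be approximated. Re-expansion along growing groups of digits is familiar from the bit-burst method (Chudnovsky and Chudnovsky, 1990). That method relies on a differential equation for the function, which we do not need.

### 3.3 Functions of One Variable

The next result bounds the size by a sum of two terms: one for the number of discs of analyticity needed to cover the interval, and one for the accuracy.

**Theorem 1.** *Let $f$ be convex on an interval $D$, let $I\subseteq D$ be a compact interval of positive length, and let $\omega:I\to(0,\infty)$ be $1$-Lipschitz. Suppose that, for each $x\in I$, there is a holomorphic function on the disc $|z-x|<\omega(x)$ that agrees with $f$ at the points of $D$ in this disc and satisfies*

$$f''(x)>0,\qquad|f''(z)|\le2f''(x).$$

*Let $H=\max_I\omega^2f''$ and $0<\varepsilon\le1/2$. Then, there is a polytope $\mathcal A$ of affine functions, of size*

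$$O\Big(\int_I\frac{dx}{\omega(x)}+\log\frac1\varepsilon\Big),$$

*that contains the tangent of $f$ at every point of $I$ and whose members are at most $f+\varepsilon H$ on $D$.*

*Proof.* Apply Proposition 5 with $L=O(\log(1/\varepsilon))$ and $\tau\le\varepsilon$. Let $\kappa=\delta_0/2$. Starting from $x_0=\min I$, put $h_j=\kappa\,\omega(x_j)$ and $x_{j+1}=x_j+h_j$, until the cells $[x_j,x_{j+1}]$ cover $I$. There are $O(1+\int_Idx/\omega)$ cells, and $|h_{j+1}/h_j-1|\le\kappa$. Since $\kappa<10^{-6}$, it follows that

$$|x_j-x_k|\ge50\max\{h_j,h_k\}\qquad\text{if }|j-k|\ge100. \tag{12}$$

For $z$ in cell $j$, Cauchy's estimates for the holomorphic extension at $x_j$ give $f''(z)\ge\frac23f''(x_j)$ and

$$
h_j^{l-2}\,\frac{|f^{(l)}(z)|}{l!}\le\frac{2f''(x_j)}{l(l-1)}(2\kappa)^{l-2}\le\delta_0^{l-2}\,\frac{f''(z)}2\qquad(l\ge3). \tag{13}
$$

For each cell, we introduce a variable $\pi_j\ge0$ and a variable affine function $\ell_j$. Put

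$$g^j(u)=(\pi_jf-\ell_j)(x_j+h_ju),\qquad\lambda_j=g^j_2,\qquad P^j=[g^j]_{R_0}.$$

The Taylor coefficients of $g^j$ are linear in the variables. Let $\mathcal A$ consist of the sums $\ell=\sum_j\ell_j$ subject to

$$
\sum_j\pi_j=1,\qquad0\le g^j_0\le2\lambda_j,\qquad|g^j_1|\le3\lambda_j,\qquad\sum_{j\equiv c\ (\mathrm{mod}\ 100)}\frac{P^j}{h_j}\in\mathcal K\quad\text{for all }c.
$$

This set is bounded and has the stated size. If $\ell$ is a tangent at a point of cell $j$, take $\pi_j=1$, $\ell_j=\ell$ and all other variables zero. Then $g^j$ is $\delta_0$-admissible by (13), so $\ell\in\mathcal A$ by (5) and Proposition 5(a).

Now fix a feasible solution and $x\in D$, and put $u_j=(x-x_j)/h_j$. Then $f(x)-\ell(x)=\sum_jg^j(u_j)$. By (13) and (7),

$$\|g^j-[g^j]_2\|\le\lambda_j,\qquad\|g^j-P^j\|\le\tau\lambda_j,\qquad\|P^j\|\le43\lambda_j.$$

Suppose that $|u_j|>5$. At the point $\pm5$ between $0$ and $u_j$, we have $g^j(\pm5)-g^j(0)\ge(25-15-1)\lambda_j$. Convexity and $g^j(0)\ge0$ then give

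$$g^j(u_j)\ge|u_j|\lambda_j. \tag{14}$$

Consider one residue class modulo $100$. If all its indices satisfy $|u_j|>5$, its contribution to $f(x)-\ell(x)$ is nonnegative. Otherwise, let $k$ be an index in the class with $|u_k|\le5$. For every other index $j$ in the class, (12) gives $|u_j|\ge45\max\{1,h_k/h_j\}$. By (14),

$$g^j(u_j)\ge\frac{h_k}{h_j}\big(P^j(u_k)+2\lambda_j\big).$$

Also $g^k(u_k)\ge P^k(u_k)-\tau\lambda_k$. Adding these inequalities and applying Proposition 5(b) at $\xi=u_k$, we find that the class contributes at least

$$-2\tau\sum_j\frac{h_k}{h_j}\lambda_j+2\sum_{j\ne k}\frac{h_k}{h_j}\lambda_j-\tau\lambda_k\ \ge\ -3\tau\lambda_k\ \ge\ -\tau\pi_kH.$$

Summing over the classes gives $f(x)-\ell(x)\ge-\varepsilon H$. ∎

**Theorem 2.** *Let $f$ be real-analytic on a neighborhood of $[a,b]$, and convex but not affine on $[a,b]$. Then, the least size of a polyhedral convex function within $\varepsilon$ of $f$ on $[a,b]$ is $\Theta_f(\log(1/\varepsilon))$ as $\varepsilon\to0$.*

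*Proof.* The set $\mathcal Z$ of zeros of $f''$ in $[a,b]$ is finite. The lower bound follows from Proposition 1 on an interval that avoids $\mathcal Z$.

Write $f''(z)=h(z)\prod_{\zeta\in\mathcal Z}(z-\zeta)^{n_\zeta}$, where $h$ is holomorphic and nonzero near $[a,b]$. Let $\omega(x)=c\min\{1,\mathrm{dist}(x,\mathcal Z)\}$. On the disc $|z-x|<\omega(x)$, we have $|z-\zeta|\le(1+c)|x-\zeta|$ and $|h(z)/h(x)|\le1+O_f(c)$. For a small fixed $c$, Theorem 1 therefore applies with $D=[a,b]$ to each component $I$ of $\{x\in D:\mathrm{dist}(x,\mathcal Z)\ge\varepsilon\}$.

There are at most $|\mathcal Z|+1$ components, and each satisfies $\int_Idx/\omega=O_f(\log(1/\varepsilon))$. Let $\hat f$ be the maximum of all affine functions in the resulting polytopes. By (F2) and (F3), its size is $O_f(\log(1/\varepsilon))$. We have $\hat f\le f+O_f(\varepsilon)$. Every point of $D$ is within $\varepsilon$ of a point whose tangent is included, so $\hat f\ge f-O_f(\varepsilon^2)$. Rescaling $\varepsilon$ completes the proof. ∎

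### 3.4 Functions of Several Variables

We now consider an analytic version of the factorable functions of McCormick (1976).

**Definition 4.** A function $f$ is *factorable* on $D\subseteq\mathbb R^n$ if, in a neighborhood of each point of $D$, it is the last term $t_k$ of a finite sequence $t_j=\chi_j(s_j)$. Here, $s_j$ is an affine function of $(x,t_1,\dots,t_{j-1})$, and $\chi_j$ is a univariate function that is real-analytic near the values at which it is applied.

Products and quotients are allowed, since they can be written with squares and reciprocals.

**Theorem 3.** *Let $f$ be factorable, with positive definite Hessian, on a full-dimensional polytope $D\subset\mathbb R^n$. Then, the least size of a polyhedral convex function within $\varepsilon$ of $f$ on $D$ is $\Theta_{f,D}(\log(1/\varepsilon))$ as $\varepsilon\to0$.*

*Proof.* The lower bound is Proposition 1. For the upper bound, it suffices to approximate $f$ on a small box around each point of $D$. Indeed, finitely many such boxes cover $D$. We can then apply (F2) to the local epigraphs, restricted to $D$ and truncated above, and add the vertical ray. The resulting function is at most $f+\varepsilon$, and it is at least $f-\varepsilon$ because $f$ is convex.

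We use an augmented Lagrangian with an exact penalty. After translations, the point under consideration is the origin, each $s_j$ is linear and $\chi_j(0)=0$. Treat $t\in\mathbb R^k$ as a free variable, and put

$$e_j=t_j-\chi_j(s_j),\qquad a_j=t_j-\chi_j'(0)s_j,\qquad b_j=\chi_j(s_j)-\chi_j'(0)s_j.$$

Let $t(x)$ be the solution of $e=0$. The Jacobian $\partial e/\partial t$ is triangular with unit diagonal. Hence there are multipliers $\beta_j$ such that the gradient of $t_k+\sum_j\beta_je_j$ with respect to $t$ vanishes at the origin. Define

$$\mathcal L(x,t)=t_k+\sum_j\beta_je_j+M\sum_j(a_j^2-b_j^2).$$

Since $e_j=a_j-b_j$, we have $\mathcal L(x,t(x))=f(x)$. Also, $\nabla_t\mathcal L(0)=0$.

By the chain rule, the Hessian of $t_k+\sum_j\beta_je_j$ at the origin restricts to $\nabla^2f(0)$ on the tangent space $\{a=0\}$ of $\{e=0\}$. Moreover, $b_j^2=O(s_j^4)$. By Finsler's lemma, $\nabla^2\mathcal L(0)$ is therefore positive definite for large $M$. Thus $\mathcal L$ is the sum of a linear function, a positive definite quadratic form $\mathcal Q$, and univariate analytic terms $r_j(s_j)=O(s_j^3)$.

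Choose $\eta>0$ such that $\mathcal Q-\eta\sum_js_j^2$ is positive definite, and $\eta'>0$ such that $\eta'|\chi_j''(0)|<2\eta$ for all $j$. Then $F=\mathcal L+\eta'\sum_j|e_j|$ equals a linear function plus

$$
\Big(\mathcal Q-\eta\sum_js_j^2\Big)+\sum_j\max_{\pm}\big\{\eta s_j^2+r_j(s_j)\mp\eta'\chi_j(s_j)\pm\eta't_j\big\}.
$$

The first term is a sum of squares of linear forms. The functions of $s_j$ inside the maxima are analytic and convex near zero. By Theorem 2, $F$ has an $\varepsilon$-approximation of size $O_f(\log(1/\varepsilon))$ on any sufficiently small box $X\times T$ around the origin.

By triangularity, $\|t-t(x)\|_2\le C\sum_j|e_j|$ near the origin, for some constant $C$. Shrink the box so that $\|\nabla_t\mathcal L\|_2\le\eta'/C$ on it, and then shrink $X$ so that $t(X)\subseteq T$. On the box, we now have $F(x,t)\ge f(x)$, with equality at $t=t(x)$. Hence $f=\min_{t\in T}F(\cdot,t)$ on $X$. Minimizing the approximation of $F$ over $T$ increases neither its size nor its error. ∎

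## 4 CVaR Minimization under a Mixture of Normals

In this section, we apply Theorem 1 to (1). The ratios $(c+\nu_i)/\sigma_i$ are unbounded, so we need an approximation on the whole real line. This is where it matters that the two terms in Theorem 1 are added rather than multiplied.

### 4.1 Approximating the Risk Function

**Theorem 4.** *Let $\alpha\in(0,1)$ and $0<\varepsilon\le1/2$. Then, there is a polyhedral convex function $\hat\Psi$ of size $O(m\log(1/(\alpha\varepsilon)))$ such that*

$$
\Psi(\nu,\sigma)\le\hat\Psi(\nu,\sigma)\le\Psi(\nu,\sigma)+\varepsilon\sum_{i=1}^m\rho_i\sigma_i\qquad\text{for all }\nu\in\mathbb R^m,\ \sigma\in\mathbb R^m_+. \tag{15}
$$

*Conversely, every polyhedral convex function satisfying (15) has size at least $\frac{m-1}2\log_2(1/\varepsilon)-O_{\alpha,\rho}(1)$.*

*Proof.* Let $\phi$ and $\Phi$ be the standard normal density and distribution function. The function $g(x)=G(x,1)=x\Phi(x)+\phi(x)$ has $g''=\phi$. Take $\omega(x)=1/(2+2|x|)$. For complex $\zeta$ with $|\zeta|<\omega(x)$,

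$$|\phi(x+\zeta)|/\phi(x)\le\exp(|x||\zeta|+|\zeta|^2/2)\le e^{1/2}<2.$$

Put $\varepsilon_1=\alpha\varepsilon/2$ and $T=\sqrt{2\ln(1/\varepsilon_1)}$. Apply Theorem 1 with $D=\mathbb R$, $I=[-T,T]$ and accuracy $\varepsilon_1$. Here, $H\le1$ and $\int_Idx/\omega=4T+2T^2$. We obtain a polytope $\mathcal A$ of size $O(\log(1/\varepsilon_1))$.

For $|x|\ge T$, we have $0\le g(x)-\max\{x,0\}=g(-|x|)\le\phi(T)\le\varepsilon_1$. Therefore,

$$\hat g(x)=\varepsilon_1+\max\Big\{0,\ x,\ \max_{\ell\in\mathcal A}\ell(x)\Big\}$$

satisfies $g\le\hat g\le g+\alpha\varepsilon$ on $\mathbb R$. Let $\hat G(s,\sigma)=\sigma\hat g(s/\sigma)$, extended to $\sigma=0$ by continuity. On $\sigma\ge0$, this is the support function of a polytope, and it has size $O(\log(1/\varepsilon_1))$ by (F2) and (F3). It satisfies $G\le\hat G\le G+\alpha\varepsilon\sigma$. Replacing $G$ by $\hat G$ in (1) gives $\hat\Psi$.

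For the converse, fix $\sigma=(1,\dots,1)$. The minimizer $c$ in (1) is a smooth function of $\nu$. With $a_i=\rho_i\phi(c+\nu_i)/\alpha>0$, implicit differentiation gives

$$\nabla^2_\nu\Psi=\mathrm{diag}(a)-\frac{aa^T}{\sum_ia_i}.$$

This matrix is positive semidefinite, with kernel spanned by $(1,\dots,1)$. Proposition 1 therefore applies to a ball in the subspace $\nu_m=0$. ∎

We note that an exact second-order cone formulation does not exist in general. If $m=2$, $\rho_1<\alpha<1-\rho_1$ and $\nu_2=\sigma_2=0$, then $c=0$ is optimal in (1). In this case $\Psi=(\rho_1/\alpha)G(-\nu_1,\sigma_1)$, which is not semialgebraic.

### 4.2 The Portfolio Problem

**Proposition 6.** *Let $0<\alpha\le1/2$ and $0<\varepsilon\le1/2$. Then, there is a polyhedral convex function $F$ of size $O(mn\log(1/(\alpha\varepsilon)))$ such that, for all $x\in\mathbb R^n$,*

$$
0\le F(x)-\mathrm{CVaR}_\alpha(r^Tx)\le\varepsilon\,\big(\mathrm{CVaR}_\alpha(r^Tx)+\mathrm E[r^Tx]\big).
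$$

*Proof.* By (F4), there are polyhedral functions $\hat\sigma_i(x)$ of size $O(n\log(1/(\alpha\varepsilon)))$ with $\sigma_i\le\hat\sigma_i\le(1+\alpha\varepsilon/4)\sigma_i$. Take $\hat\Psi$ from Theorem 4 with accuracy $\varepsilon/4$, and let

$$F(x)=\min\{\hat\Psi(\nu(x),s):s\ge\hat\sigma(x)\}.$$

The function $G$ is nondecreasing and $1$-Lipschitz in its second argument. Hence

$$0\le F(x)-\mathrm{CVaR}_\alpha(r^Tx)\le\tfrac34\,\varepsilon\sum_i\rho_i\sigma_i.$$

Finally, for $Y=r^Tx$ and $\alpha\le1/2$,

$$
\mathrm{CVaR}_\alpha(Y)+\mathrm EY\ \ge\ \mathrm{CVaR}_{1/2}(Y)+\mathrm EY\ =\ \min_c\mathrm E|Y+c|\ \ge\ \sqrt{2/\pi}\,\sum_i\rho_i\sigma_i.
$$

Since $\sqrt{2/\pi}>3/4$, the result follows. ∎

We note that $F$ is within a factor $1+2\varepsilon$ of the CVaR for every portfolio whose expected return does not exceed its CVaR. This should be compared with the factor $m$ of Kocuk and Cornuéjols (2017). If the $m$ second-order cone constraints of their surrogate are kept, then $O(m\log(1/(\alpha\varepsilon)))$ additional linear inequalities suffice. The guarantee holds for each portfolio, so it remains valid under integrality constraints or after a Black–Litterman update of the means. By Proposition 1, the logarithmic dependence on $\varepsilon$ cannot be improved even for a single normal.

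## 5 Conclusion

In this paper, we showed that the logarithmic rate of Ben-Tal and Nemirovski holds for all analytic convex functions of one variable and for all strongly convex factorable functions in fixed dimension. The proof uses the surplus of a quadratic relaxation to absorb the errors made in re-expanding a Taylor remainder, and it carries out these re-expansions with two small devices. As a consequence, CVaR under a mixture of normals has a linear formulation whose size per component has the same order, for fixed $\alpha$, as that needed for a single normal. Whether the constants can be made small enough for computation remains open.
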